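# THE OPTIMAL CONVERGENCE EXPONENT OF DETERMINISTIC RESOLVENT-FREE METHODS FOR BOUNDED MONOTONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Following a question of Chidume, Adamu et al. (Fixed Point Theory 26, 323-342, 2025) proposed an alternative to the forward-backward algorithm that computes no resolvent. We determine how fast such methods can be. For a bounded closed convex subset $C$ of a real Hilbert space, consider the least number of evaluations with which a deterministic method reaches gap $\varepsilon$ for every monotone operator bounded by $1$ on $C$. We prove that, for every $C$, the upper growth exponent of this number equals that of the depth of $\varepsilon$-separated binary trees in $C$. The exponent is less than $1$ exactly when the metric entropy exponent $\beta$ of $C$ is less than $2$, and it then equals $2\beta/(2+\beta)$. It is attained by a strongly convergent method. For the unit ball of $\ell_p$ in $\ell_2$, $1\le p\le2$, the number of evaluations has exact order $\varepsilon^{-p}$. Thus the $1/N$ rate of Tseng's splitting is kept on the $\ell_1$ ball without any resolvent of the operator. Only operator evaluations are counted.

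**Key Words and Phrases:** Monotone inclusion, resolvent-free method, oracle complexity, metric entropy, strong convergence.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 49J40, 90C60, 52A23.

## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$, and $\mathcal N_C$ is its normal cone. We consider the problem

$$\text{find } x\in C \text{ such that } 0\in Kx+Fx+\mathcal N_Cx, \tag{1.1}$$

where $K:H\to H$ is monotone and Lipschitz, and $F:H\to2^H$ is maximal monotone, everywhere defined and bounded on bounded sets. With $A=K+F$, the accuracy of $x\in C$ is measured by

$$\operatorname{Gap}_A(x)=\sup\{\langle v,x-y\rangle:\ y\in C,\ v\in Ay\}. \tag{1.2}$$

This function is nonnegative and vanishes exactly at the solutions of (1.1).

Tseng's modification [22] of the forward-backward algorithm is

$$\begin{cases}y_n=\big(I+\lambda(F+\mathcal N_C)\big)^{-1}(x_n-\lambda Kx_n),\\ x_{n+1}=y_n-\lambda(Ky_n-Kx_n).\end{cases} \tag{1.3}$$

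For a suitable $\lambda$, the average of $y_1,\dots,y_N$ has gap $O(1/N)$ [15]. Each step, however, requires a resolvent. Chidume [6] asked for strongly convergent methods that avoid resolvents. For the unconstrained inclusion, Adamu et al. [1] studied the recursion

$$x_{n+1}=x_n-\alpha_n\big(Kx_n+\chi_n+\theta_n(x_n-u)\big),\qquad \chi_n\in Fx_n, \tag{1.4}$$

which is of the type introduced by Bruck [5]. They compared it numerically with splitting methods in sparse signal recovery and image restoration.

**Remark 1.1.** A convergence theorem does not say what is lost by giving up the resolvent. The classical dimension-free guarantee for bounded set-valued operators is $O(N^{-1/2})$, which is optimal on an infinite-dimensional Hilbert ball [18]. The same order appears in recent estimates for strongly convergent methods [8]. But the constraint sets of signal and image recovery are much thinner than balls.

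This leads to the following question.

**Question 1.** For a given set $C$, how many evaluations does the best resolvent-free method need? When can it match or exceed the rate $1/N$ of (1.3)?

We answer this question, at the level of exponents, for every $C$. The answer is given by the depth of separated binary trees in $C$, known in learning theory as the sequential fat-shattering dimension [20]. For rates faster than $1/N$ it becomes an explicit formula in the metric entropy of $C$. We also give a centroid algorithm whose bounds contain no extra logarithms.

The closest earlier work concerns convex minimization. Nemirovski and Yudin [18] determined the complexity of the classical balls. Guzmán [10] asked whether a feasible set smaller than the ball of the ambient norm permits faster rates. As we recall it, the recent preprint [12] obtains the optimal nonsmooth rates on $\ell_p$ balls up to logarithms, by bounding an auxiliary online game through the sequential fat-shattering dimension. Proposition 3.4 follows that idea, and we claim no novelty for it. We could not consult [12] while writing, so we prove that proposition in full.

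To our knowledge, the following are new: the oracle lower bound for arbitrary $C$, the matching upper bound and entropy formula for rates faster than $1/N$, and the removal of the logarithms for $\ell_p$ balls in $\ell_2$.

## 2. Preliminaries

We write $B$ for the closed unit ball of $H$, and $P_S$ for the metric projection onto a closed convex set $S$.

Let $\mathcal M(C)$ be the class of monotone operators $A$ with $\emptyset\ne Ax\subset B$ for all $x\in C$. The operator $K+F$ belongs to $\mathcal M(C)$ after division by a bound for its values on $C$. For $A\in\mathcal M(C)$ put $\Omega=\{x\in C:\operatorname{Gap}_A(x)=0\}$.

A *resolvent-free method* chooses points $x_1,x_2,\dots\in C$, receives arbitrary elements $v_t\in Ax_t$, and returns a point of $C$. Each choice is a deterministic function of the earlier answers. Computations that involve only $C$ and these answers, such as $P_C$, are not counted. Let $Q(C,\varepsilon)$ be the least number of evaluations with which some method guarantees gap at most $\varepsilon$ for every $A\in\mathcal M(C)$.

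For a nonempty bounded set $V$, let $d(V,\varepsilon)$ be the largest $d$ for which there are points $x_\sigma\in V$, $\sigma\in\{0,1\}^d$, such that, for every word $s$ of length less than $d$,

$$\operatorname{dist}\big(\operatorname{conv}\{x_\sigma:\sigma\text{ extends }s0\},\ \operatorname{conv}\{x_\sigma:\sigma\text{ extends }s1\}\big)\ge\varepsilon .$$

We call the points $x_\sigma$ *leaves*. If $\sigma$ is uniformly distributed, the martingale $\mathbb E[x_\sigma\mid\sigma_1,\dots,\sigma_t]$ has increments of norm at least $\varepsilon/2$. Hence

$$d(V,\varepsilon)\le4/\varepsilon^2\qquad\text{if }V\subset B. \tag{2.1}$$

Let $\operatorname{cov}(V,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $V$. Define

$$\gamma(C)=\limsup_{\varepsilon\downarrow0}\frac{\log(1+Q(C,\varepsilon))}{\log(1/\varepsilon)},\qquad \rho(C)=\limsup_{\varepsilon\downarrow0}\frac{\log(1+d(C,\varepsilon))}{\log(1/\varepsilon)},$$

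$$\beta(C)=\limsup_{\varepsilon\downarrow0}\frac{\log(1+\log\operatorname{cov}(C,\varepsilon))}{\log(1/\varepsilon)}.$$

These exponents are invariant under translations and dilations of $C$. If $C$ is not compact, then $\beta(C)=\infty$.

We use the minimax theorem in the following form: $\min_{x\in C}\sup_\pi f(x,\pi)=\sup_\pi\min_{x\in C}f(x,\pi)$ whenever $\pi$ ranges over a convex set and $f$ is affine in each variable and weakly continuous in $x$.

**Lemma 2.1** ([4, 11])**.** *Log-concavity of probability laws on Euclidean spaces is preserved by products, linear images, weak limits and conditioning on convex sets. A real random variable $Y$ with log-concave law satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$.*

The *Gaussian width* $\omega(V)$ is the supremum of $\mathbb E\max_{y\in V_0}\langle g,y\rangle$ over finite sets $V_0\subset V$, where $g$ is a standard Gaussian vector in the span of $V_0$. It is translation invariant and does not increase under orthogonal projections. The next inequalities are due to Sudakov, Dudley and Vitale.

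**Lemma 2.2** ([19, 23])**.** *There is an absolute constant $c$ such that, for nonempty bounded $V$ and $r>0$:*

(i) $r\sqrt{\log\operatorname{cov}(V,r)}\le c\,\omega(V)$;

(ii) $\omega(V)\le c\int_0^{\operatorname{diam}V}\sqrt{\log\operatorname{cov}(V,t)}\,dt$;

(iii) *if $V\subset\mathbb R^n$, then* $\mathbb E\exp\sup_{y\in V}\big(\langle g,y\rangle-\frac12\|y\|^2\big)\le e^{\omega(V)}$.

For a bounded convex set $V$, let $\nu_k(V)$ be the supremum of $\big(\operatorname{vol}_k(P_EV)/\operatorname{vol}_k(B\cap E)\big)^{1/k}$ over $k$-dimensional subspaces $E$. We need the following theorem of Milman and Pisier.

**Lemma 2.3** ([14]; see also [13] and [19, Chapter 9])**.** *There is an absolute constant $c$ such that every origin-symmetric convex body $L\subset\mathbb R^n$ satisfies*

$$\omega(L)\le c\sum_{k=1}^nk^{-1/2}\log(1+k)\,\nu_k(L).$$

**Lemma 2.4.** *If $(Y_1,\dots,Y_N)$ is a centered Gaussian vector and $a>0$, then*

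$$\mathbb P\big(\max_t|Y_t|\le a\big)\ge\exp\Big(-2a^{-2}\sum_t\mathbb EY_t^2\Big).$$

*Proof.* By Šidák's inequality [21], the left side is at least $\prod_t\mathbb P(|Y_t|\le a)$. So it suffices to prove $h(r):=\mathbb P(|g|\le r)\ge e^{-2/r^2}$ for a standard normal $g$. If $r\ge\sqrt2$, then $h(r)\ge1-r^{-2}\ge e^{-2/r^2}$. Otherwise put $x=2/r^2$. Concavity of $h$ and $h(\sqrt2)\ge\frac12$ give $h(r)\ge1/(2\sqrt x)\ge e^{-x}$. □

Our methods end with an accuracy certificate in the sense of [17].

**Lemma 2.5.** *Let $A\in\mathcal M(C)$, $x_t\in C$ and $v_t\in Ax_t$. Suppose that*

$$\max_{t\le N}\langle v_t,y-x_t\rangle\ge-\varepsilon\qquad\text{for all }y\in C. \tag{2.2}$$

*Then a convex combination $\bar x$ of the $x_t$, determined by $C$ and these data, satisfies $\operatorname{Gap}_A(\bar x)\le\varepsilon$.*

*Proof.* By the minimax theorem there are convex weights $\lambda_t$ with $\sum_t\lambda_t\langle v_t,x_t-y\rangle\le\varepsilon$ on $C$. Put $\bar x=\sum_t\lambda_tx_t$. For $v\in Ay$, monotonicity bounds $\langle v,\bar x-y\rangle$ by this sum. □

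The last lemma is a standard construction of online learning [3, 20]. A *prediction rule* receives vectors $w_1,w_2,\dots\in B$ and returns numbers $p_i$ that depend only on $w_1,\dots,w_i$.

**Lemma 2.6.** *Let $C\subset B$, $0<\Delta\le1$, $n\ge1$ and $d=d(C,\Delta)$. There is a family of at most $(5n/\Delta)^d$ prediction rules with the following property. For all $w_1,\dots,w_n\in B$ and $y\in C$, some rule satisfies $|p_i-\langle w_i,y\rangle|\le\Delta$ for all $i$.*

*Proof.* At most $4/\Delta$ of the intervals $I_k=[k\Delta,(k+1)\Delta)$ meet $[-1,1]$. For nonempty $V\subset C$ and $w\in B$, put $V_k=\{y\in V:\langle w,y\rangle\in I_k\}$. Call $k$ *full* if $V_k\neq\emptyset$ and $d(V_k,\Delta)=d(V,\Delta)$. Two full indices differ by at most $1$, since otherwise their trees combine into a deeper tree in $V$. So there is a number $p(V,w)$ within $\Delta$ of every point of every interval with full index.

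A rule is specified by a list of at most $d$ pairs $(i,k)$ with distinct times $i$. It starts with $V=C$. At an unlisted time it returns $p(V,w_i)$. At a listed time it returns $k\Delta$ and replaces $V$ by $V_k$. If $V$ becomes empty, it returns $0$ thereafter. There are at most $(1+4n/\Delta)^d$ lists.

Given $y$, list successively the times at which $p(V,w_i)$ would err by more than $\Delta$, each with the index $k$ for which $y\in V_k$. This index is not full. Thus each entry lowers $d(V,\Delta)$ and keeps $y$ in $V$, so there are at most $d$ entries. □

## 3. Main result

**Theorem 3.1.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space. Then:*

(i) $\gamma(C)=\rho(C)$.

(ii) *$\gamma(C)<1$ if and only if $\beta(C)<2$, and in this case*

$$\gamma(C)=\frac{2\beta(C)}{2+\beta(C)}.$$

(iii) *For each $u\in C$ there is a resolvent-free method whose outputs $z_N$ after $N$ evaluations converge strongly to $P_\Omega u$ for every $A\in\mathcal M(C)$. For every $s>0$ with $s\rho(C)<1$, they satisfy $\operatorname{Gap}_A(z_N)=O(N^{-s})$, uniformly in $A$.*

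We prove one lower bound and two upper bounds, and combine them in Subsection 3.4.

### 3.1. The lower bound

We begin with a form of the resisting oracle of [18].

**Lemma 3.2.** *Let $a>0$ and $n\ge1$. Suppose that, to any successively presented points $q_1,\dots,q_n\in H$, one can respond with vectors $v_1,\dots,v_n\in B$ such that:*

(a) *$v_t$ depends only on $q_1,\dots,q_t$ and is orthogonal to these points;*

(b) *some $z\in C$ satisfies $-\frac54a\le\langle v_t,z\rangle\le-a$ for all $t\le n$.*

*Then $Q(C,a/4)\ge n$.*

*Proof.* Put $\eta=a/(16n)$ and $f_j(x)=\max_{t\le j}(\langle v_t,x\rangle-\eta t)$. Run a method that uses $n-1$ evaluations, answering its $j$th query $q_j$ with an element of $\partial f_j(q_j)$. Let $q_n\in C$ be its output.

At $q_j$, the $j$th affine piece has value $-\eta j$, and every later piece has a smaller value. So $f_n=f_j$ near $q_j$, and all the answers are valid for $A=\partial f_n\in\mathcal M(C)$.

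Put $y=(q_n+z)/2$, and let the $t$th piece of $f_n$ be active at $y$. Then $v_t\in Ay$ and

$$\langle v_t,y\rangle\ge\langle v_n,y\rangle-\eta n\ge-\tfrac58a-\tfrac1{16}a .$$

Therefore $\operatorname{Gap}_A(q_n)\ge\langle v_t,q_n-y\rangle=\langle v_t,y-z\rangle\ge\frac5{16}a>a/4$. □

The directions that separate a tree need not be orthogonal to the queries. We make them so by keeping only leaves that have almost the same projection on the span of the queries.

**Proposition 3.3.** *If $C\subset B$ and $0<\varepsilon\le1$, then*

$$Q(C,\varepsilon/16)\ge\Big\lfloor\frac{d(C,\varepsilon)}{5\log_2(5/\varepsilon)}\Big\rfloor .$$

*Proof.* Let $d=d(C,\varepsilon)$, and let $n\ge1$ be the right side. Let $L_0$ be the set of $2^d$ leaves of a tree of depth $d$. For $t\le n$ we construct $v_t$ as in Lemma 3.2(a), and $L_t\subset L_{t-1}$, such that

$$|L_t|\ge(\varepsilon/5)^5|L_{t-1}|,\qquad -\tfrac5{16}\varepsilon\le\langle v_t,x\rangle\le-\tfrac14\varepsilon\quad(x\in L_t). \tag{3.1}$$

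At the start of step $t$ we then have $|L_{t-1}|\ge(5/\varepsilon)^5$.

*Fixing the projection.* Let $E_t=\operatorname{span}\{q_1,\dots,q_t\}$, with the orthonormal basis given by the Gram-Schmidt process. If $q_t$ adds a basis vector, divide the range $[-1,1]$ of the new coordinate into at most $9/\varepsilon^2$ intervals of length at most $\varepsilon^2/4$. Let $L'$ be the largest resulting class of $L_{t-1}$. If no vector is added, let $L'=L_{t-1}$. In both cases $|L'|\ge2$. Every basis coordinate varies by at most $\varepsilon^2/4$ on $L'$. Since $t\le d\le4/\varepsilon^2$,

$$\|P_{E_t}(x-x')\|\le\varepsilon/2\qquad(x,x'\in L'). \tag{3.2}$$

*Finding a direction.* Descend from the root, always entering a child that contains at least as many points of $L'$ as its sibling. The $d$ discarded siblings together contain $|L'|-1\ge|L'|/2$ points. So at some node the two children contain subsets $L^+,L^-$ of $L'$, each of size at least $|L'|/(2d)$.

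There is a unit vector $w_0$ with $\langle w_0,x-x'\rangle\ge\varepsilon$ for $x\in L^+$ and $x'\in L^-$. Put $w=w_0-P_{E_t}w_0\in B$. By (3.2), $\langle w,x-x'\rangle\ge\varepsilon/2$ for these pairs. After a possible change of the sign of $w$, we have $\langle w,\cdot\rangle\le-\varepsilon/4$ on one of the two sets. Call that set $L''$.

*Normalizing.* Cover $[-1,-\varepsilon/4]$ by at most $16/\varepsilon$ intervals $[-b-\varepsilon/16,-b]$ with $b\ge\varepsilon/4$. Choose one that contains $\langle w,x\rangle$ for the largest number of $x\in L''$, and let $L_t$ consist of these points. Set $v_t=\varepsilon w/(4b)$. Then $v_t\in B$, $v_t\perp E_t$, and the second part of (3.1) holds.

The number of leaves has fallen by a factor of at most

$$\frac9{\varepsilon^2}\cdot2d\cdot\frac{16}\varepsilon\le\frac{1152}{\varepsilon^5}\le\Big(\frac5\varepsilon\Big)^5 .$$

This proves (3.1). Now apply Lemma 3.2 with $a=\varepsilon/4$ and any $z\in L_n$. □

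### 3.2. An upper bound in terms of trees

The proof of the next proposition combines the game mentioned in the introduction with a symmetrization argument of the kind used in [2, 20].

**Proposition 3.4.** *Let $C\subset B$, and let $N\ge1$ and $J\ge0$ be integers. There is a resolvent-free method which, for every $A\in\mathcal M(C)$, achieves (2.2) after $N$ evaluations with*

$$\varepsilon=3\cdot2^{-J}+\frac{4\log_2(40N2^J)}N\sum_{j=0}^J2^{-j}\big(1+d(C,2^{-j})\big). \tag{3.3}$$

*Proof.* Let $\mathcal L$ be the set of functions $\ell=\langle v,\cdot\rangle+b$ with $v\in B$ and $|b|\le1$. Define bounded functions by backward induction:

$$U_N(\ell_1,\dots,\ell_N)=-N\min_{y\in C}\max_t\ell_t(y),$$

$$U_{t-1}(\ell_1,\dots,\ell_{t-1})=\min_{x\in C}\sup_{\ell\in\mathcal L}\big[\ell(x)+U_t(\ell_1,\dots,\ell_{t-1},\ell)\big].$$

The minima exist by weak compactness. The method queries a minimizer $x_t$ in the second formula and sets $\ell_t=\langle v_t,\cdot-x_t\rangle$. Since $\ell_t(x_t)=0$, we have $U_t\le U_{t-1}$ along the run. Thus (2.2) holds with $\varepsilon=U_0/N$, and it remains to bound $U_0$.

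By the minimax theorem, for each history there is a finitely supported probability $\pi_t$ on $\mathcal L$ such that

$$U_{t-1}\le\frac1N+\min_{x\in C}\mathbb E_{\pi_t}\ell(x)+\mathbb E_{\pi_t}U_t. \tag{3.4}$$

Construct a random history as follows. At time $t$, draw independent $\ell_t^0,\ell_t^1$ from $\pi_t$, and then a fair bit $\sigma_t$. Put $\ell_t=\ell_t^{\sigma_t}$ and $\ell'_t=\ell_t^{1-\sigma_t}$. Let $y=y(\ell_1,\dots,\ell_N)$ minimize $\max_t\ell_t$ on $C$, and let $m\in[-2,2]$ be the minimum. Conditionally on $\ell_1,\dots,\ell_N$, the function $\ell'_t$ has law $\pi_t$. Summing (3.4) therefore gives

$$U_0\le1+\mathbb E\sum_t\big(\ell'_t(y)-m\big). \tag{3.5}$$

Fix $\Delta=2^{-j}$, and let $Z_j$ be the number of $t$ with $\ell'_t(y)>m+3\Delta$. Apply Lemma 2.6 to the $2N$ slopes of $\ell_1^0,\ell_1^1,\dots,\ell_N^0,\ell_N^1$. After adding the intercepts, each rule gives predictions $p_t^0,p_t^1$ for the values of $\ell_t^0,\ell_t^1$. These are determined before $\sigma_t$ is drawn.

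For a fixed rule and a fixed level $h\in\Delta\mathbb Z\cap[-2,4]$, call $t$ *marked* if $\max(p_t^0,p_t^1)>h$. At a marked time, $p_t^{\sigma_t}\le h$ has conditional probability at most $\frac12$. Hence the event

$$\text{at least $k$ times are marked, and } p_t^{\sigma_t}\le h\text{ for all }t \tag{3.6}$$

has probability at most $2^{-k}$.

If $Z_j\ge k$, then (3.6) occurs for a rule that is accurate for $y$ and for the level $h\in[m+\Delta,m+2\Delta)$. There are at most $7/\Delta$ levels, and hence at most $\Gamma=(10N/\Delta)^{1+d(C,\Delta)}$ pairs of a rule and a level. Thus $\mathbb P(Z_j\ge k)\le\Gamma2^{-k}$, and

$$\mathbb EZ_j\le2+\log_2\Gamma\le\big(1+d(C,2^{-j})\big)\log_2(40N2^j).$$

Finally, every $r\le4$ satisfies

$$r\le3\cdot2^{-J}+3\sum_{j=0}^J2^{-j}\mathbf 1_{\{r>3\cdot2^{-j}\}}.$$

Applying this to each term of (3.5) bounds $U_0/N$ by (3.3). □

Proposition 3.4 cannot give a rate faster than $1/N$. For such rates we use a different method.

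### 3.3. A centroid algorithm

Let $X:H\to L^2(\mathbb P)$ be a bounded linear map such that $(X(w_1),\dots,X(w_n))$ always has a log-concave law. For an event $S$ of positive probability, define its *centroid* $q(S)\in H$ by

$$\langle w,q(S)\rangle=\mathbb E[X(w)\mid S]\qquad(w\in H).$$

Starting from the sure event $S_0$, set

$$\begin{cases}q_t=q(S_{t-1}),\quad x_t=P_Cq_t,\quad v_t\in Ax_t,\\ w_t=\frac12(v_t+n_t),\\ S_t=S_{t-1}\cap\{X(w_t)<\langle w_t,q_t\rangle\}.\end{cases} \tag{3.7}$$

Here $n_t=(q_t-x_t)/\|q_t-x_t\|$, with $n_t=0$ if $q_t=x_t$. The algorithm stops if $\mathbb P(S_t)=0$.

The algorithm is deterministic, since $\mathbb P$ serves only to define the centroids. It is the center of gravity method (see [18]) with volume replaced by a log-concave law. Centroids of such laws were used for classification in [9]. The gain here comes from the choice of $X$.

**Lemma 3.5.** *Let $\kappa\ge0$. Suppose that, for all $y\in C$, $N\ge1$ and $w_1,\dots,w_N\in B$,*

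$$\mathbb P\big(|X(w_t)-\langle w_t,y\rangle|\le\varepsilon/2\text{ for all }t\le N\big)\ge e^{-\kappa-N/4}. \tag{3.8}$$

*Then, for every $A\in\mathcal M(C)$, algorithm (3.7) achieves (2.2) within $\lfloor5\kappa\rfloor+1$ evaluations.*

*Proof.* By Lemma 2.1, $\mathbb P(S_N)\le(1-1/e)^N\le e^{-9N/20}$. Suppose that (2.2) fails at $y\in C$ after $N$ steps. Since $\|v_t\|\le1$ and $\langle n_t,y-x_t\rangle\le0$,

$$2\langle w_t,y-q_t\rangle=\langle v_t,y-x_t\rangle+\langle n_t,y-x_t\rangle+\langle v_t,x_t-q_t\rangle-\|q_t-x_t\|<-\varepsilon$$

for all $t\le N$. So $S_N$ contains the event in (3.8). Hence the algorithm has not stopped, and $9N/20\le\kappa+N/4$, that is, $N\le5\kappa$. □

**Theorem 3.6.** *Let $C$ be a nonempty bounded closed convex subset of $H$, and let $\varepsilon>0$.*

(a) *If $H$ has a finite or countable orthonormal basis $(e_i)$ and $\delta=\varepsilon/20$, then*

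$$Q(C,\varepsilon)\le1+5\sup_{y\in C}\sum_i\min\Big\{\frac{|\langle y,e_i\rangle|}\delta,\ \frac{\langle y,e_i\rangle^2}{\delta^2}\Big\}.$$

(b) *If $C$ is the union of $m$ nonempty sets, each of Gaussian width at most $\omega_0<\infty$, then*

$$Q(C,\varepsilon)\le1+5\log m+60\,\omega_0/\varepsilon .$$

*Both bounds are achieved by (3.7), followed by the averaging of Lemma 2.5.*

*Proof.* In each case we verify (3.8).

(a) Take independent random variables $\xi_i,g_i$, where $\xi_i$ has density $\frac12e^{-|r|}$ and $g_i$ is standard normal. Put

$$X(w)=\delta\sum_i\langle w,e_i\rangle(\xi_i+g_i).$$

The series converges in $L^2$ and almost surely, and Lemma 2.1 gives the required log-concavity.

Given $w_1,\dots,w_N\in B$, let $T$ be the symmetric set of sequences $(r_i)$ for which each series $\sum_i\langle w_t,e_i\rangle r_i$ converges to a number in $[-5,5]$. By Lemma 2.4, $\mathbb P(g\in T)\ge e^{-2N/25}$.

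The sequence $\xi$ has the law of $(\sqrt{2\tau_i}\,g'_i)$, where the $\tau_i$ are exponential with mean $1$, the $g_i'$ are standard normal, and all are independent. Lemma 2.4, applied conditionally on $\tau$, and Jensen's inequality give

$$\mathbb P(\xi\in T)\ge\mathbb E\exp\Big(-\frac4{25}\sum_{t,i}\langle w_t,e_i\rangle^2\tau_i\Big)\ge e^{-4N/25}.$$

For $y\in C$, write the coordinate sequence of $y/\delta$ as $h+h'$, where $h$ consists of the finitely many coordinates of modulus greater than $1$. Comparison of densities gives

$$\mathbb P(\xi\in h+T)\ge e^{-\|h\|_1}\,\mathbb P(\xi\in T).$$

The Cameron-Martin formula, the symmetry of $T$ and Jensen's inequality give

$$\mathbb P(g\in h'+T)\ge e^{-\|h'\|_2^2/2}\,\mathbb P(g\in T).$$

On the intersection of these two independent events, $|X(w_t)-\langle w_t,y\rangle|\le10\delta=\varepsilon/2$ for all $t$. Since $6/25<1/4$, (3.8) holds with $\kappa$ equal to the supremum in (a).

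(b) By Lemma 2.2(i), $C$ is compact. Choose a finite-dimensional subspace $E$ with $\|y-P_Ey\|\le\varepsilon/4$ on $C$. Put $\delta=\varepsilon/12$, and let $\phi$ be the centered Gaussian density on $E$ with covariance $\delta^2I$. Define

$$\psi(z)=\sup_{y\in C}\phi(z-P_Ey),\qquad W=\int_E\psi .$$

The number $W$ is a Wills functional; see [16, 23] for its relation to entropy and Gaussian width. The function $\psi$ is log-concave, being a multiple of $\exp(-\operatorname{dist}(z,P_EC)^2/2\delta^2)$. Let $Z$ have density $\psi/W$, and put $X(w)=\langle w,Z\rangle$.

For each $y\in C$ we have $\psi\ge\phi(\cdot-P_Ey)$. So Lemma 2.4 gives

$$\mathbb P\big(|\langle w_t,Z-P_Ey\rangle|\le3\delta\text{ for all }t\le N\big)\ge W^{-1}e^{-2N/9}.$$

Since $3\delta+\varepsilon/4=\varepsilon/2$, (3.8) holds with $\kappa=\log W$. If $C_1,\dots,C_m$ are the given sets, Lemma 2.2(iii) yields

$$W\le\sum_{j=1}^m\mathbb E\exp\sup_{y\in\delta^{-1}P_EC_j}\big(\langle g,y\rangle-\tfrac12\|y\|^2\big)\le m\,e^{\omega_0/\delta}.$$

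This proves (b). □

**Corollary 3.7.** *If $\log\operatorname{cov}(C,r)=O(r^{-b})$ as $r\downarrow0$, where $0<b<2$, then $Q(C,\varepsilon)=O(\varepsilon^{-2b/(2+b)})$.*

*Proof.* By Lemma 2.2(ii), the intersection of $C$ with a ball of radius $r$ has Gaussian width $O(r^{1-b/2})$. Theorem 3.6(b) gives $Q(C,\varepsilon)=O(r^{-b}+r^{1-b/2}/\varepsilon)$. Take $r=\varepsilon^{2/(2+b)}$. □

### 3.4. Proof of the main theorem

It remains to show that a convex set with shallow trees has small entropy.

**Proposition 3.8.** *If $\rho=\rho(C)<1$, then $\beta(C)\le2\rho/(2-\rho)$.*

*Proof.* We may assume $C\subset B$. Fix $s>1$ with $s\rho<1$. Put $b=2/(2s-1)\in(0,2)$ and $D=C-C$. Below, $c$ denotes constants that depend only on $C$ and $s$.

Let $E$ be a $k$-dimensional subspace, $\Delta=k^{-s}$ and $d=d(C,\Delta)$. Apply Lemma 2.6 to an orthonormal basis of $E$. It shows that $P_EC$ is covered by at most $(5k/\Delta)^d$ cubes of side $2\Delta$. Hence $P_ED$ is covered by at most $(5k/\Delta)^{2d}$ cubes of side $4\Delta$. The ball $B\cap E$ contains a cube of side $2/\sqrt k$, so

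$$\nu_k(D)\le2\sqrt k\,\Delta\,(5k/\Delta)^{2d/k}\le c\,k^{1/2-s}.$$

The last step holds because $s\rho<1$ implies $d=O(k^a)$ for some $a<1$.

Let $0<r\le2$. The symmetric convex hull $L$ of a finite subset of $D\cap rB$ satisfies $\nu_k(L)\le\min\{r,ck^{1/2-s}\}$. Apply Lemma 2.3 in the span of $L$, and split the sum at $k=\lceil r^{-b}\rceil$. This gives

$$\omega(D\cap rB)\le c\sum_{k\ge1}\log(1+k)\min\{rk^{-1/2},k^{-s}\}\le c\,r^{1-b/2}\log(4/r).$$

The intersection of $C$ with a ball of radius $r/2$ lies in a translate of $D\cap rB$. By Lemma 2.2(i),

$$\log\operatorname{cov}(C,r/4)\le\log\operatorname{cov}(C,r/2)+c\,r^{-b}\log^2(4/r).$$

Starting from $\operatorname{cov}(C,1)=1$ and summing over dyadic radii, we obtain $\beta(C)\le b$. Now let $s$ increase to $1/\rho$, or to infinity if $\rho=0$. □

*Proof of Theorem 3.1.* We may assume $C\subset B$, and we omit $C$ from the notation for the exponents.

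Proposition 3.3 gives $\rho\le\gamma$. Next let $\max\{\rho,1\}<a<a'$, and take $N=\lceil2^{a'J}\rceil$ in Proposition 3.4. The sum in (3.3) is $O(2^{(a-1)J})$, so (3.3) is at most $4\cdot2^{-J}$ for large $J$. Thus $\gamma\le a'$, and

$$\rho\le\gamma\le\max\{\rho,1\}. \tag{3.9}$$

Corollary 3.7 gives

$$\gamma\le\frac{2\beta}{2+\beta}<1\qquad\text{if }\beta<2. \tag{3.10}$$

If $\rho\ge1$, then $\gamma=\rho$ by (3.9), and $\beta\ge2$ by (3.10). If $\rho<1$, Proposition 3.8 gives $\beta<2$ and $2\beta/(2+\beta)\le\rho$. Together with (3.9) and (3.10), this yields

$$\rho\le\gamma\le\frac{2\beta}{2+\beta}\le\rho .$$

This proves (i) and (ii).

For (iii) we regularize as in (1.4). Put $\theta_k=2^{-k}$ and

$$A_k=\tfrac13\big(A+\theta_k(I-u)\big)\in\mathcal M(C).$$

At stage $k\ge1$, use $\max\{1,Q(C,\theta_k/k)\}$ evaluations to find $y_k\in C$ with $\operatorname{Gap}_{A_k}(y_k)\le\theta_k/k$. That is,

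$$\langle v+\theta_k(y-u),\,y_k-y\rangle\le3\theta_k/k\qquad(y\in C,\ v\in Ay). \tag{3.11}$$

It follows that $\operatorname{Gap}_A(y_k)\le7\theta_k$. The gap is convex and weakly lower semicontinuous. Hence $\Omega$ is closed and convex and contains every weak cluster point of $(y_k)$. In particular, $\Omega\ne\emptyset$.

Let $z=P_\Omega u$, and take $y=(y_k+z)/2$ in (3.11). Since $z\in\Omega$, we have $\langle v,y_k-y\rangle=\langle v,y-z\rangle\ge0$. Therefore

$$\tfrac14\|y_k-z\|^2+\tfrac12\langle z-u,y_k-z\rangle\le3/k .$$

The characterization of $P_\Omega u$ gives $\liminf_k\langle z-u,y_k-z\rangle\ge0$. Thus $y_k\to z$ strongly.

Let $z_N$ be the latest $y_k$ available after $N$ evaluations, and let $z_N=u$ before the first stage ends. If $s\rho<1$, then by (i) the first $k+1$ stages use $O(2^{k/s})$ evaluations. So if stage $k$ is the last completed one, then $N=O(2^{k/s})$ and $\operatorname{Gap}_A(z_N)\le7\cdot2^{-k}=O(N^{-s})$. □

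**Remark 3.9.** The operator in Lemma 3.2 is the subdifferential of a $1$-Lipschitz convex function $f$ on $H$. The proof is unchanged if the method may query anywhere in $H$ and is told both $f(q)$ and $\partial f(q)$. Moreover, $\operatorname{Gap}_{\partial f}(x)\le f(x)-\min_Cf$, and the point $\bar x$ of Lemma 2.5 satisfies $f(\bar x)-\min_Cf\le\varepsilon$. Hence $\rho(C)$ is also the complexity exponent of deterministic first-order minimization of $1$-Lipschitz convex functions over $C$.

## 4. Applications

The upper bounds below apply to every problem (1.1) on the given set, once a bound for $K+F$ on that set is known.

### 4.1. Applications to signal processing

Let $B_p=\{y\in\ell_2:\sum_i|y_i|^p\le1\}$. The set $B_1$ is the usual constraint in sparse recovery.

**Corollary 4.1.** *For $1\le p\le2$ and $\varepsilon>0$,*

$$\big\lfloor(5\varepsilon)^{-p}\big\rfloor\le Q(B_p,\varepsilon)\le1+5(20/\varepsilon)^p .$$

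*Proof.* The upper bound follows from Theorem 3.6(a), since $\min\{r,r^2\}\le r^p$ for $r\ge0$.

The lower bound is the classical coordinate argument. Let $n=\lfloor(5\varepsilon)^{-p}\rfloor\ge1$ and $b=n^{-1/p}\ge5\varepsilon$. Given $E_t=\operatorname{span}\{q_1,\dots,q_t\}$, choose an unused index $i_t$ with $\|P_{E_t}e_{i_t}\|\le b/10$, and put $v_t=e_{i_t}-P_{E_t}e_{i_t}$. The point $z=-b\sum_te_{i_t}$ lies in $B_p\subset B$, and $|\langle v_t,z\rangle+b|\le b/10$. Lemma 3.2 applies with $a=9b/10>4\varepsilon$. □

In particular, $1+100/\varepsilon$ evaluations suffice on $B_1$, in any finite or countable dimension. This is the order of the guarantee for (1.3), although $F$ may be discontinuous and its resolvent is never used.

For piecewise constant signals, consider

$$C=\{f\in L_2([0,1]):\ \|f\|_\infty+\operatorname{TV}(f)\le1\},$$

where $\operatorname{TV}$ denotes total variation. It is classical that $\log\operatorname{cov}(C,r)$ has order $1/r$. Corollary 3.7 gives $Q(C,\varepsilon)=O(\varepsilon^{-2/3})$, which is the rate $N^{-3/2}$. By Theorem 3.1(ii), this exponent is optimal.

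### 4.2. Applications to image restoration

Consider the total variation ball

$$C=\Big\{f\in L_2([0,1]^2):\ \int f=0,\ \operatorname{TV}(f)\le1\Big\}.$$

By [7], the $i$th largest Haar coefficient of $f\in C$ has modulus at most $c/i$, with an absolute constant $c$. Theorem 3.6(a) therefore gives

$$Q(C,\varepsilon)=O\big(\varepsilon^{-1}\log(1/\varepsilon)\big).$$

This set is not compact. Indeed, let $\varphi\in C$ be nonzero, smooth and compactly supported in the open square. The functions $k\varphi(k\,\cdot)$ belong to $C$, have constant norm and converge weakly to $0$. So $\beta(C)=\infty$, and Theorem 3.1(ii) gives $\gamma(C)\ge1$. Hence $\gamma(C)=1$.

## 5. Conclusion

For bounded monotone operators on a bounded closed convex set in a Hilbert space, the optimal exponent of deterministic resolvent-free methods is determined by the separated trees of the set. Requiring strong convergence does not change it. Such methods reach or improve on the exponent of the $1/N$ guarantee for Tseng's splitting exactly when $\rho(C)\le1$. They improve on it exactly when $\beta(C)<2$.

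These results count evaluations only. The strategy of Proposition 3.4 is defined by backward induction, and (3.7) requires centroids, so we make no claim about running time. We have not determined $Q(C,\varepsilon)$ up to constant factors for general $C$, nor whether randomization can lower the exponent.

## References

[1] A. Adamu, P. Kumam, D. Kitkuan, P. Yodjai, K. Sitthithakerngkiet, *A resolvent computational-free algorithm for solving monotone inclusion problems with applications*, Fixed Point Theory, **26**(2025), no. 2, 323-342.

[2] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev, *Adversarial laws of large numbers and optimal regret in online classification*, Proc. STOC, 2021.

[3] S. Ben-David, D. Pál, S. Shalev-Shwartz, *Agnostic online learning*, Proc. COLT, 2009.

[4] C. Borell, *Convex measures on locally convex spaces*, Ark. Mat., **12**(1974), 239-252.

[5] R.E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl., **48**(1974), 114-126.

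[6] C.E. Chidume, *Strong convergence theorems for bounded accretive operators in uniformly smooth Banach spaces*, Contemp. Math., **659**(2016), 31-41.

[7] A. Cohen, R. DeVore, P. Petrushev, H. Xu, *Nonlinear approximation and the space $BV(\mathbb R^2)$*, Amer. J. Math., **121**(1999), 587-628.

[8] R. Díaz Millán, *A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence*, arXiv:2606.17640, 2026.

[9] R. Gilad-Bachrach, A. Navot, N. Tishby, *Bayes and Tukey meet at the center point*, Proc. COLT, 2004.

[10] C. Guzmán, *Open problem: The oracle complexity of smooth convex optimization in nonstandard settings*, Proc. COLT, 2015.

[11] L. Lovász, S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, **30**(2007), 307-358.

[12] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina, *The first-order oracle complexity of Lipschitz convex optimization in nondual settings*, preprint, 2026 (cited from memory).

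[13] E. Milman, *On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies*, Int. Math. Res. Not., (2015), 3408-3423.

[14] V.D. Milman, G. Pisier, *Gaussian processes and mixed volumes*, Ann. Probab., **15**(1987), 292-304.

[15] R.D.C. Monteiro, B.F. Svaiter, *Complexity of variants of Tseng's modified F-B splitting and Korpelevich's methods for hemivariational inequalities with applications to saddle-point and convex optimization problems*, SIAM J. Optim., **21**(2011), 1688-1720.

[16] J. Mourtada, *Universal coding, intrinsic volumes, and metric complexity*, arXiv:2303.07279, 2023.

[17] A. Nemirovski, S. Onn, U.G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., **35**(2010), 52-78.

[18] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

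[20] A. Rakhlin, K. Sridharan, A. Tewari, *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Related Fields, **161**(2015), 111-153.

[21] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc., **62**(1967), 626-633.

[22] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38**(2000), 431-446.

[23] R.A. Vitale, *The Wills functional and Gaussian processes*, Ann. Probab., **24**(1996), 2172-2178.
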